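\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{On the Subsidy of Envy-Free Allocations with Large Shares:\\ A Tight Linear Bound for Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
We study how much money is needed to divide indivisible goods among $n$ agents without envy, when the valuations are monotone and every marginal value is at most \$1.
The best known upper bound on the total subsidy is $O(n\log n)$, and the lower bound is $n-1$.
Linear upper bounds are known for structured valuations, such as additive, dichotomous and multigraph valuations.
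We prove a linear bound that needs no such structure and holds for every $n$, under one assumption on scale: in every partition of the goods into $n$ bundles, each agent values some bundle at least $1000\,n\lceil\log_2 n\rceil$.
The lower bound $n-1$ persists under this assumption, so the worst-case subsidy of these instances is $\Theta(n)$.
Without the assumption, we show that paying out $O(n)$ in total still suffices if a single agent may be charged $O(n\log n)$.
Both results are existential.
The proof makes one agent nearly indifferent among $n-1$ bundles, by applying a Borsuk--Ulam theorem to a long periodic sequence of overlapping bundles.
\end{abstract}

\section{Introduction}

An allocation of goods is envy-free (EF) when every agent likes her own bundle at least as much as any other \cite{Foley}.
With indivisible goods this can be unattainable, and a classical remedy is to add money.
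Suppose that one more good never raises the value of a bundle by more than \$1.
If there is a single good, worth \$1 to each of $n$ agents, then the $n-1$ agents who miss it need \$1 each.
The central question of the area is whether a total subsidy of this order is always enough.

Halpern and Shah \cite{HS19} initiated the worst-case study of subsidies, and Brustle et al.\ \cite{BDNSV20} proved that $n-1$ suffices for additive valuations.
For general monotone valuations, the bound has been lowered from $O(n^2)$ \cite{BDNSV20,KMSTY24} to $O(n^{3/2}\sqrt{\log n})$ \cite{DS26}, and recently to $(n-1)(2+5\log_2 n)$ by Dupr\'e la Tour, Mackenzie and Suzuki \cite{DMS27}.
The logarithmic factor in the last result is incurred while placing the final $n-1$ goods, however valuable the bundles already are.

A second line of work looks for classes of monotone valuations in which the subsidy is $\Theta(n)$.
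Barman et al.\ \cite{BKNS22} settled the case of marginal values in $\{0,1\}$.
Li, Sun, Suzuki and Xing \cite{LSSX25} settled the multigraph model, where each good matters to only two agents, and asked for the optimal bound once the graph is removed.
Their algorithm fixes a threshold for each agent and awards a contested bundle to the agent whose value exceeds her threshold by more.
Each such decision involves two agents.
Without the graph, a decision can displace a long chain of agents, and payments accumulate along the chain.

In this work, we keep the thresholds and remove the graph.
We show that the bundles can be chosen so that every such chain has a cheap exit, namely one agent who is nearly indifferent among them.
This gives the tight order $\Theta(n)$ for arbitrary monotone valuations and any number of agents, provided that every agent's share is large.

\subsection{Main results}

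The \emph{minimax share} of agent $i$ is
\[
\mu_i=\min_{(X_1,\dots,X_n)}\ \max_{j}\ v_i(X_j),
\]
where the minimum ranges over all partitions of the goods into $n$ bundles.
It is the value that she can secure by choosing first from a partition made by an adversary.
Let $\mu=\min_i\mu_i$.

\begin{theorem}\label{thm:main}
Suppose that $n\ge2$ agents have monotone valuations with marginal values at most $1$, and that $\mu\ge 1000\,n\lceil\log_2 n\rceil$.
Then there is an EF allocation of all goods with a total subsidy of at most $3200(n-1)$.
\end{theorem}

The bound is tight up to the constant, which we have not optimized: a subsidy of $n-1$ can be necessary for arbitrarily large $\mu$ (Example~\ref{ex:lower}).
Table~\ref{tab:results} compares it with earlier bounds.

\begin{table}[ht!]
\centering
\begin{tabular}{|c|c|c|}
\hline
Valuations & Upper Bound & Lower Bound\\
\hline
Additive & $n-1$ \cite{BDNSV20} & $n-1$\\
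Monotone \& Dichotomous & $n-1$ \cite{BKNS22} & $n-1$\\
Monotone \& Multigraph (orientations) & $n-1$ \cite{LSSX25} & $n-2$ \cite{LSSX25}\\
Monotone & $O(n\log n)$ \cite{DMS27} & $n-1$\\
Monotone \& $\mu\ge1000\,n\lceil\log_2n\rceil$ & $O(n)$ (Theorem~\ref{thm:main}) & $n-1$ (Example~\ref{ex:lower})\\
\hline
\end{tabular}
\caption{Worst-Case Total Subsidy}
\label{tab:results}
\end{table}

The assumption concerns only the scale of the instance.
Goods may be complements or substitutes, every good may matter to every agent, and no good needs to behave like money.
For instance, a subadditive agent meets the assumption as soon as she values the set of all goods at $1000\,n^2\lceil\log_2n\rceil$ or more (Corollary~\ref{cor:classes}).

Theorem~\ref{thm:main} is a special case of a statement about all monotone instances, in which one agent may have to pay.
We write $x^+=\max\{x,0\}$.

\begin{theorem}\label{thm:general}
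For $n\ge2$ agents with monotone valuations and marginal values at most $1$, there is an EF allocation of all goods with payments $p_1,\dots,p_n\in\R$ such that
\begin{enumerate}[label=(\alph*)]
\item $\sum_i p_i^+\le3200(n-1)$;
\item at most one payment is negative, and it is at least $-\big(1000\,n\lceil\log_2n\rceil-\mu\big)^+$.
\end{enumerate}
\end{theorem}

We do not settle whether a linear subsidy suffices for all monotone instances.
Theorem~\ref{thm:main} shows that a superlinear lower bound would need an agent whose share is $O(n\log n)$.
Our proofs give no polynomial-time algorithm, and they bound the total subsidy rather than the subsidy of each agent.

\subsection{Related works}

We refer to \cite{LLSW24} for a survey, and discuss the two lines of research closest to ours.

\paragraph{Fair Division with Subsidy}
Besides the classes above, one dollar per agent suffices for matroid rank valuations \cite{Goko24} and for additive mixtures of goods and chores \cite{LMS26}.
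Narayan et al.\ \cite{NSV21} studied transfers between agents, which allow negative payments as in Theorem~\ref{thm:general}.
The algorithm of \cite{DMS27} runs in polynomial time, needs no assumption on shares, and pays each agent $O(\log n)$.
Our result improves its total by a logarithmic factor when shares are large, but has none of these three features.
The last step of our proof (Lemma~\ref{lem:absorb}) is the standard shortest-path price adjustment in assignment markets \cite{DGS86}.

\paragraph{Topological Methods}
Dupr\'e la Tour and Fujii \cite{DF25} bounded subsidies through non-additive necklace splitting when $n$ is a prime power.
Dupr\'e la Tour and Suzuki \cite{DS26} handled every $n$ by using the KKM lemma to equalize the expected prices of a random partition.
We share with them the idea of applying a fixed-point theorem to expectations over sets of whole goods.
Joji\'c et al.\ \cite{JPZ21} combined envy-freeness with the equipartition of additional measures for a prime-power number of agents.
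Our indifferent agent plays the role of such a measure.
Prime-power restrictions are typical of these arguments and are sometimes necessary \cite{AK21}; Akopyan et al.\ \cite{AAK18} removed one for convex equipartitions by iterating over prime factors.
We instead let a large cyclic group act on a periodic sequence of bundles.
Borsuk--Ulam indices of spaces of periodic sequences have been studied in topological dynamics \cite{TTY22}.
Extracting a matching from a fixed point through a doubly stochastic matrix goes back to Gale \cite{Gale84}.

\section{Preliminaries}\label{sec:prelim}

Write $[k]=\{1,\dots,k\}$.
The set of agents is $N=[n]$ with $n\ge2$, and the set of goods is $M=[m]$ with $m\ge1$.
Each valuation $v_i:2^M\to\R$ satisfies $v_i(\emptyset)=0$ and
\[
0\le v_i(S\cup\{g\})-v_i(S)\le1\qquad\text{for all }S\subseteq M,\ g\in M.
\]
An allocation $\mathbf A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles.
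Together with payments $\mathbf p\in\R^n$, it is EF if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j\in N$.
The payments are \emph{subsidies} if they are all nonnegative.

\paragraph{Thresholds and Surplus}
Given thresholds $u\in\R^n$, the \emph{surplus} of a bundle $S$ is
\[
f_u(S)=\max_{i\in N}\big(v_i(S)-u_i\big).
\]
Thus $-f_u(S)$ is the largest payment that can accompany $S$ without giving any agent more than her threshold.
The function $f_u$ is monotone, and $|f_u(S)-f_u(T)|\le|S\sd T|$.
Throughout the paper we set
\[
h=n-1,\qquad r=\lceil\log_2n\rceil .
\]

\subsection{Technical Components}

We use two tools, both proved by standard methods in Appendix~\ref{app:tools}.
The first combines the Borsuk--Ulam theorem for $\Z_q$ with Brouwer's theorem.

\begin{lemma}\label{lem:bu}
Let $q$ be an odd prime, and let $\Z_q$ act on an $(L-1)$-connected finite cell complex $X$, where $L\ge2$.
Let $V$ be a real representation of $\Z_q$ with $\dim V\le L$ and no nonzero fixed vector, and let $Y\subseteq\R^k$ be a compact box on which $\Z_q$ acts trivially.
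If $\Phi:X\times Y\to V$ and $\Psi:X\times Y\to Y$ are continuous and equivariant, then some $(x,y)$ satisfies $\Phi(x,y)=0$ and $\Psi(x,y)=y$.
\end{lemma}

The second is an averaging kernel that is concentrated near the origin and removes high frequencies exactly.

\begin{lemma}\label{lem:kernel}
For all integers $r,h\ge1$, there is a function $K:\R\to[0,\infty)$ with the following properties.
\begin{enumerate}[label=(K\arabic*)]
\item For $x\in[0,1)$, we have $\sum_{j\in\Z}K(j+x)=1$ and $\sum_{j\in\Z}|j|\,K(j+x)\le9$.
\item For $x\in[0,1)$, we have $\sum_{j:\,|j+x|>4r}K(j+x)\le9^{-r}/20$.
\item The sum $\sum_{k\in\Z}K(k/h)\,e^{2\pi\mathrm ik\omega}$ equals $h$ if $\omega=0$, and equals $0$ if $1/h\le|\omega|\le1/2$.
\end{enumerate}
\end{lemma}

\section{Absorbing the Remaining Goods}\label{sec:absorb}

Suppose that agents $1,\dots,h$ hold bundles on which they attain the surplus, and that a set $Q$ of goods remains.
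The agent who wants $Q$ most may already hold a bundle, so handing out $Q$ starts a chain of displacements.
The next lemma shows that this is cheap when agent $n$, who holds nothing, is nearly indifferent among the $h$ bundles.

\begin{lemma}\label{lem:absorb}
Let $(S_1,\dots,S_h,Q)$ be a partition of $M$, and let $u\in\R^n$ satisfy
\[
v_i(S_i)-u_i=f_u(S_i)\le0\qquad\text{for all }i\in[h].
\]
Put $\alpha_i=u_n-v_n(S_i)$ and $\alpha=\sum_{i\in[h]}\alpha_i$.
Then these $n$ bundles have an EF assignment in which the holder of $S_i$ is paid an amount in $[0,\alpha_i]$, and the holder of $Q$ is paid an amount in $[-f_u(Q),\,-f_u(Q)+\alpha]$.
\end{lemma}

\begin{proof}
Write $S_0=Q$.
Form a directed graph on $\{0,1,\dots,n\}$ that has, for each $i\in\{0,\dots,h\}$ and $j\in N$, an arc $(i,j)$ of length
\[
\lambda(i,j)=f_u(S_i)-v_j(S_i)+u_j\ge0 .
\]
Note that $\lambda(i,i)=0$ for $i\in[h]$.
Let $d(j)$ be the distance from $0$ to $j$, and put $\delta_j=(d(n)-d(j))^+$.
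Attach the payment $\pi_i=\delta_i-f_u(S_i)$ to the bundle $S_i$.
Since $d(j)\le d(i)+\lambda(i,j)$, every agent $j$ and every bundle $S_i$ satisfy
\begin{equation}\label{eq:utility}
v_j(S_i)+\pi_i=u_j+\delta_i-\lambda(i,j)\le u_j+\delta_j .
\end{equation}
Take a simple shortest path from $0$ to $n$.
For each arc $(i,j)$ on it, give $S_i$ to agent $j$, and let every agent $j$ off the path keep $S_j$.
Each agent attains equality in \eqref{eq:utility} at her own bundle, so the outcome is EF.

For $i\in[h]$ we have $\pi_i\ge0$.
As $\delta_n=0$, inequality \eqref{eq:utility} for agent $n$ gives $\pi_i\le\alpha_i$.
In particular, all $\alpha_i$ are nonnegative.
Finally, $\pi_0=d(n)-f_u(Q)$.
Choose an agent $j$ with $\lambda(0,j)=0$.
If $j=n$, then $d(n)=0$.
Otherwise, $d(n)\le\lambda(j,n)=f_u(S_j)+\alpha_j\le\alpha$.
\end{proof}

\section{Subsidy Bounds for Monotone Valuations with Large Shares}\label{sec:main}

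A standard instance shows that large shares do not lower the worst-case subsidy below $n-1$.

\begin{example}\label{ex:lower}
Let $m=kn+1$ and $v_i(S)=|S|$ for all $i$, so that $\mu=k+1$.
In an EF outcome, $|A_i|+p_i$ is the same for all agents.
Some bundle has at least $k+1$ goods, so nonnegative payments sum to at least $n(k+1)-m=n-1$.
\end{example}

The rest of this section constructs the partition needed in Lemma~\ref{lem:absorb}.

\begin{lemma}\label{lem:partition}
There are a partition $(S_1,\dots,S_h,Q)$ of $M$ and thresholds $u\in\R^n$ such that
\begin{enumerate}[label=(C\arabic*)]
\item $v_i(S_i)-u_i=f_u(S_i)\le0$ for all $i\in[h]$;
\item $\sum_{i\in[h]}\big(u_n-v_n(S_i)\big)\le800h$;
\item $-1600h\le f_u(Q)\le(1000nr-\mu)^+$.
\end{enumerate}
\end{lemma}

We first explain the idea.
The $h$ bundles must be nearly equal in two respects, their surplus and their value to agent $n$.
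A Borsuk--Ulam theorem for a group permuting the bundles would require $h$ to be a prime power.
We therefore build a sequence of bundles $B_t$, $t\in\Z$, whose period is a large prime $q$.
Any $h$ consecutive bundles are disjoint, and $B_{t+h}$ is typically a small modification of $B_t$.
Shifting $t$ is an action of $\Z_q$, which lets us impose a constant number of equations per bundle.

We also need $h$ of these bundles to be wanted by $h$ different agents.
Imposing this on every window of $h$ consecutive bundles would cost $h$ equations per bundle.
Instead, we balance only the low frequencies of each agent's demand, at a cost of at most two equations per bundle.
This yields a matching that uses bundles from $O(\log n)$ neighboring windows.
To keep these bundles disjoint, a good that moves between bundles must wait in the remainder for $O(n\log n)$ steps.
The assumption on shares is used only to make room for the waiting goods.

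\subsection{A Periodic Sequence of Bundles}

Fix an odd prime $q\ge m$, and set $D=8rh+1$.
A \emph{schedule} is a real sequence $a=(a_\theta)_{\theta\in\Z}$ with
\[
a_\theta\le a_{\theta+1},\qquad a_{\theta+q}=a_\theta+q,\qquad\sum_{\theta=1}^q(a_\theta-\theta)=0 .
\]
These conditions imply $|a_\theta-\theta|\le q$.
The schedules form a simplex $\Delta$ with barycentric coordinates $(a_{\theta+1}-a_\theta)/q$, $\theta\in[q]$.
The map $\sigma$ given by $(\sigma a)_\theta=a_{\theta-1}+1$ permutes these coordinates cyclically, and so defines an action of $\Z_q$.

We give each good $g$ its own schedule $a^g$.
Let $X$ be the union of all faces of dimension at most $5q$ of the polytope $\Delta^m$, with the diagonal action of $\Z_q$.
As the $5q$-skeleton of a contractible complex, $X$ is $(5q-1)$-connected.

For $x=(a^g)_{g\in M}\in X$, a \emph{run} is a pair $(g,\theta)$ with $a^g_\theta<a^g_{\theta+1}$.
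The face of $\Delta^m$ that contains $x$ in its relative interior has dimension equal to the number of runs with $\theta\in[q]$, minus $m$.
Hence
\begin{equation}\label{eq:runs}
\text{there are at most $5q+m\le6q$ runs with }\theta\in[q].
\end{equation}
The two \emph{endpoints} of the run $(g,\theta)$ are $a^g_\theta+D$ and $a^g_{\theta+1}$.

Let $z\in[0,m]$ be a further parameter; roughly, the first $z$ goods are withheld from the sequence.
For $t\in\Z$ and $\xi\in(0,1)$, define
\begin{align*}
B_t(\xi)&=\big\{g\in M:\ g>z+\xi,\ \ a^g_\theta+D\le t+\xi<a^g_{\theta+1}\text{ for some }\theta\equiv t\ (\mathrm{mod}\ h)\big\},\\
B^+_t(\xi)&=\big\{g\in M:\ g>z+\xi-1,\ \ a^g_\theta+D-1\le t+\xi<a^g_{\theta+1}+1\text{ for some }\theta\equiv t\ (\mathrm{mod}\ h)\big\},\\
R_t(\xi)&=M\setminus\big(B_t(\xi)\cup\dots\cup B_{t+h-1}(\xi)\big).
\end{align*}
We regard the sets $B_t(\xi)$ as versions of the $t$-th bundle, and $R_t(\xi)$ as the \emph{remainder}.
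Directly from the definitions,
\begin{equation}\label{eq:contain}
B_t(\xi')\subseteq B_t^+(\xi)\qquad\text{for all }\xi,\xi'\in(0,1).
\end{equation}
All these sets are $q$-periodic in $t$, because $t$ and $\theta$ can be shifted by $q$ together.
Likewise, the sets with index $t+1$ at $\sigma x$ equal the sets with index $t$ at $x$.
For a $q$-periodic sequence $\varphi$, let $\overline\varphi=\frac1q\sum_{t=1}^q\varphi_t$.
Define
\[
k_t=\max_{\xi,\xi'}\big|B_t^+(\xi)\setminus B_t(\xi')\big|,\qquad b_t=\big|B_t(\tfrac12)\sd B_{t+h}(\tfrac12)\big| .
\]
By \eqref{eq:contain}, any two versions of the $t$-th bundle satisfy $|B_t(\xi)\setminus B_t(\xi')|\le k_t$.

\begin{lemma}\label{lem:sequence}
For all $x\in X$ and $z\in[0,m]$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $t\not\equiv t'\pmod h$ and $|t-t'|<D$, then $B_t(\xi)\cap B_{t'}(\xi')=\emptyset$ for all $\xi,\xi'$.
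\item $\overline k\le38$ and $\overline b\le12$.
\item If $z=0$, then $\frac1q\sum_{t=1}^q|R_t(\xi)|\le60rh$ for every $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $g$ lies in both sets, through indices $\theta\equiv t$ and $\theta'\equiv t'$.
Then $\theta\ne\theta'$, say $\theta<\theta'$, and
\[
t+\xi<a^g_{\theta+1}\le a^g_{\theta'}\le t'+\xi'-D .
\]
So the integer $t'-t$ exceeds $D-1$, a contradiction.

(b) Let $g\in B_t^+(\xi)\setminus B_t(\xi')$, and let $\theta$ witness $g\in B_t^+(\xi)$.
As $D\ge2$, the pair $(g,\theta)$ is a run.
At most two goods satisfy $z-1<g<z+1$.
Any other such $g$ has $g>z+\xi'$, so $t+\xi'<a^g_\theta+D$ or $t+\xi'\ge a^g_{\theta+1}$.
In both cases the run has an endpoint in $(t-1,t+2)$.
An endpoint lies in at most three such intervals, and by \eqref{eq:runs} there are at most $12q$ endpoints per period.
Hence $\sum_{t=1}^qk_t\le2q+36q$.

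If $g$ is counted in $b_t$, then some run $(g,\theta)$ with $\theta\equiv t\pmod h$ has an endpoint in $(t+\frac12,t+h+\frac12]$.
Each endpoint of that run determines exactly one such $t$.
Hence $\sum_{t=1}^qb_t\le12q$.

(c) Given $g$ and $t$, let $(g,\theta)$ be the run with $a^g_\theta\le t+\xi<a^g_{\theta+1}$.
If $a^g_\theta+D\le t+\xi$ and $t+\xi+h-1<a^g_{\theta+1}$, then $g\in B_s(\xi)$ for the index $s\in\{t,\dots,t+h-1\}$ with $s\equiv\theta\pmod h$.
So each run accounts for at most $D+h\le10rh$ pairs $(g,t)$ with $g\in R_t(\xi)$.
Now apply \eqref{eq:runs}.
\end{proof}

\subsection{Balancing the Sequence}

Fix $\varepsilon\in(0,1]$.
Given thresholds $u$, we share each bundle $S$ among the agents who nearly attain its surplus, using the weights
\[
w_i(S)=\frac{\big(v_i(S)-u_i-f_u(S)+\varepsilon\big)^+}{\sum_{j\in N}\big(v_j(S)-u_j-f_u(S)+\varepsilon\big)^+}.
\]
They are continuous in $u$ and sum to $1$, and
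\begin{equation}\label{eq:near}
w_i(S)>0\quad\Longrightarrow\quad v_i(S)-u_i>f_u(S)-\varepsilon .
\end{equation}
Define the $q$-periodic sequences
\[
F_t=\int_0^1f_u\big(B_t^+(\xi)\big)\,d\xi,\qquad
G_t=\int_0^1f_u\big(R_t(\xi)\big)\,d\xi,\qquad
\ell_{i,t}=\int_0^1w_i\big(B_t(\xi)\big)\,d\xi .
\]
We call $\ell_i=(\ell_{i,t})_t$ the \emph{demand} of agent $i$.
These quantities are continuous in $(x,u,z)$.
Indeed, at a given point and for all but finitely many $\xi$, none of the inequalities defining the sets is tight.
The sets are then locally constant, and dominated convergence applies.

The target demands are
\[
d_n=\frac1{4h},\qquad d_i=\frac1h\Big(1-\frac1{4h}\Big)\quad(i\in[h]),
\]
which sum to $1$.
Let $K$ be the kernel of Lemma~\ref{lem:kernel}.

\begin{lemma}\label{lem:balanced}
There are $x\in X$, $u\in[0,m+1]^n$, $z\in[0,m]$ and reals $c,G$ such that, for all $t\in\Z$ and $\xi\in(0,1)$,
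\begin{enumerate}[label=(B\arabic*)]
\item $c-k_t\le f_u(B_t(\xi))\le c$;
\item $\ell_{n,t}>0$;
\item $\sum_{k\in\Z}K(k/h)\,\ell_{i,t+k}=hd_i$ for every $i\in N$;
\item $G_t=G$, and $-800h\le G-c\le\max\{-800h,\ 120rh-\mu\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The group $\Z_q$ acts on real $q$-periodic sequences by shifts.
Let $V_0$ be the subspace of sequences with mean zero.
Let $V_1\subseteq V_0$ be spanned by $\cos(2\pi\nu t/q)$ and $\sin(2\pi\nu t/q)$ for the integers $\nu$ with $1\le\nu<q/2$ and $\nu<q/h$.
Both subspaces are invariant and contain no nonzero fixed vector.
Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto them.

Put $Y=[0,m+1]^n\times[0,m]$, and define
\[
\Phi(x,u,z)=\big(\Pi_0F,\ \Pi_0G,\ \Pi_0\ell_n,\ \Pi_1\ell_1,\dots,\Pi_1\ell_h\big)\in V_0^3\oplus V_1^h ,
\]
where $F$ and $G$ here denote the sequences $(F_t)$ and $(G_t)$.
This map is equivariant, and its target has dimension at most $3(q-1)+h\cdot2q/h\le5q$.
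Let $\Psi(x,u,z)$ be the point of $Y$ nearest to
\[
\Big(\big(u_i+\overline{\ell_i}-d_i\big)_{i\in N},\ \ z+\overline F-\overline G-800h\Big).
\]
This map is invariant under $\Z_q$.
By Lemma~\ref{lem:bu}, there is a point with $\Phi(x,u,z)=0$ and $\Psi(x,u,z)=(u,z)$.
At this point $F_t$, $G_t$ and $\ell_{n,t}$ do not depend on $t$.
Write $F_t=c$ and $G_t=G$.

For (B1), inclusion \eqref{eq:contain} and the definition of $k_t$ give
\[
f_u(B_t(\xi))\le f_u(B_t^+(\xi'))\le f_u(B_t(\xi))+k_t ,
\]
and we integrate over $\xi'$.

Next we show that $\overline{\ell_i}=d_i$ for all $i$.
Both vectors sum to $1$, so otherwise there are agents $i,j$ with $\overline{\ell_i}>d_i$ and $\overline{\ell_j}<d_j$.
As $u$ is fixed by $\Psi$, this forces $u_i=m+1$ and $u_j=0$.
Then every bundle $S$ has $f_u(S)\ge0$ and $v_i(S)-u_i\le-1$.
Hence $w_i(S)=0$ for all $S$, contradicting $\overline{\ell_i}>d_i$.

In particular $\ell_{n,t}=d_n>0$, which is (B2).
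For every $i\in N$ we have $\Pi_1\ell_i=0$.
So $\ell_{i,t}-d_i$ is a linear combination of characters $e^{2\pi\mathrm it\omega}$ with $1/h\le|\omega|\le1/2$, and (B3) follows from (K3).

It remains to bound $G$.
If $z=m$, then $R_t(\xi)=M$ and $G=f_u(M)\ge c$, so $\Psi$ would decrease $z$.
Thus $z<m$.
Since $z$ is fixed by $\Psi$, either $G-c=-800h$, or $z=0$ and $G-c>-800h$.
The first case gives (B4), so consider the second.

By Lemma~\ref{lem:sequence}(a), the sets $B_t(\xi),\dots,B_{t+h-1}(\xi)$ and $R=R_t(\xi)$ partition $M$ into $n$ bundles.
Each agent $i$ values one of them at least $\mu$.
We claim that
\[
v_i(R)\le\max_{t\le s<t+h}v_i\big(B_s(\xi)\big)+2|R|-\mu .
\]
If the maximum is at least $\mu$, this follows from $v_i(R)\le|R|$.
Otherwise $\mu\le v_i(R)\le|R|$, and it follows again.
Subtracting $u_i$ and using (B1), we obtain $f_u(R)\le c+2|R|-\mu$.
Averaging over $t$ and $\xi$ with Lemma~\ref{lem:sequence}(c) gives $G-c\le120rh-\mu$.
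\end{proof}

\subsection{Selecting Disjoint Bundles}

We now choose one bundle from each residue class modulo $h$, and match the chosen bundles to agents $1,\dots,h$.

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Fix $\varepsilon\in(0,1]$ and the point given by Lemma~\ref{lem:balanced}.
For each $t$, define an $n\times n$ matrix $W^t$ with columns indexed by the agents.
Its rows are indexed by the \emph{slots} $s\in\{0,\dots,h-1\}$ and an extra symbol $*$:
\[
W^t_{s,i}=\sum_{j\in\Z}K\big(j+\tfrac sh\big)\,\ell_{i,t+s+jh},\qquad W^t_{*,i}=1-hd_i .
\]
Thus $W^t_{*,n}=3/4$, and $W^t_{*,i}=1/(4h)$ for $i\in[h]$.
The rows sum to $1$ by (K1), and the columns sum to $1$ by (B3).
By the Birkhoff--von Neumann theorem, there is a random perfect matching between rows and agents whose marginals are $W^t$.

\medskip
\emph{A random selection.}
Choose $t\in[q]$ uniformly, and then draw such a matching.
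If slot $s$ is matched to agent $i$, draw $(j_s,\xi_s)\in\Z\times(0,1)$ with density
\[
(j,\xi)\ \longmapsto\ K\big(j+\tfrac sh\big)\,w_i\big(B_{t+s+jh}(\xi)\big)\big/W^t_{s,i}.
\]
Put $\tau_s=t+s+j_sh$ and $S_i=B_{\tau_s}(\xi_s)$.
Almost surely $w_i(S_i)>0$.
Summing over the agent matched to $s$ shows that
\[
\Pr[\,j_s=j\mid t\,]=K\big(j+\tfrac sh\big).
\]
In particular, $j_s$ is independent of $t$.
Define
\[
Z=\sum_{s=0}^{h-1}\Big(k_{\tau_s}+k_{t+s}+\big|B_{\tau_s}(\tfrac12)\sd B_{t+s}(\tfrac12)\big|\Big).
\]
The first two terms of each summand have expectation $\overline k$ each.
Given $j_s=j$, the third term is at most a sum of $|j|$ entries of the sequence $b$, each of which has expectation $\overline b$.
By (K1) and Lemma~\ref{lem:sequence}(b),
\[
\mathbb E[Z]\le h(38+38+9\cdot12)=184h .
\]
Consider three bad events.
\begin{itemize}
\item Agent $n$ is matched to a slot. This has probability $1/4$.
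\item Some slot has $|\tau_s-t|>4rh$. By (K2), this has probability at most $h\,9^{-r}/20\le1/20$.
\item $Z>400h$. By Markov's inequality, this has probability at most $0.46$.
\end{itemize}
The probabilities sum to less than $1$.
Fix an outcome in which none of the three events occurs and $w_i(S_i)>0$ for all $i\in[h]$.

The indices $\tau_s$ are pairwise incongruent modulo $h$ and differ by at most $8rh<D$.
By Lemma~\ref{lem:sequence}(a), the bundles $S_1,\dots,S_h$ are therefore disjoint.
Let $Q$ consist of all other goods.
Define $u'_i=u_i+c$ for all $i$, so that $f_{u'}=f_u-c$.
We verify the three conditions for $u'$, up to errors that vanish with $\varepsilon$.

\medskip
\emph{Condition (C1).}
By (B1) and \eqref{eq:near},
\[
f_{u'}(S_i)-\varepsilon\le v_i(S_i)-u_i'\le f_{u'}(S_i)\le0\qquad(i\in[h]).
\]

\emph{Condition (C2).}
Let $S_i=B_\tau(\xi)$.
By (B2), some version $B'=B_\tau(\xi')$ has $w_n(B')>0$.
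Then \eqref{eq:near} and (B1) give $v_n(B')-u_n'\ge-k_\tau-\varepsilon$.
Since $|B'\setminus S_i|\le k_\tau$, we get $u_n'-v_n(S_i)\le2k_\tau+\varepsilon$.
Summing over $i$,
\[
\sum_{i\in[h]}\big(u_n'-v_n(S_i)\big)\le2Z+h\varepsilon\le800h+h\varepsilon .
\]

\emph{Condition (C3).}
For every $\xi$ and every slot $s$, the triangle inequality gives
\[
\big|B_{\tau_s}(\xi_s)\sd B_{t+s}(\xi)\big|\le2k_{\tau_s}+\big|B_{\tau_s}(\tfrac12)\sd B_{t+s}(\tfrac12)\big|+2k_{t+s}.
\]
Hence $|Q\sd R_t(\xi)|\le2Z\le800h$ for every $\xi$, and so $|f_u(Q)-G|\le800h$.
With (B4),
\[
-1600h\le f_{u'}(Q)\le(800h+120rh-\mu)^+\le(1000nr-\mu)^+ .
\]

Finally, let $\varepsilon\to0$.
There are finitely many partitions, and $u'$ stays bounded because $u\in[0,m+1]^n$ and $|c|\le m+1$.
Along a subsequence, the partition is constant and $u'$ converges.
The limit satisfies (C1)--(C3).
\end{proof}

Our main results now follow from Lemmas~\ref{lem:absorb} and~\ref{lem:partition}.

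\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
Apply Lemma~\ref{lem:absorb} to the partition and thresholds of Lemma~\ref{lem:partition}.
By (C2), we have $\alpha\le800h$.
So the holders of $S_1,\dots,S_h$ receive nonnegative payments whose sum is at most $800h$.
By (C3), the holder of $Q$ receives at least $-(1000nr-\mu)^+$ and at most $1600h+800h$.
The positive payments therefore sum to at most $3200h$, which proves Theorem~\ref{thm:general}.
If $\mu\ge1000nr$, no payment is negative, which proves Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:classes}
Let the valuations be monotone with marginal values at most $1$, and put $T=1000\,n^2\lceil\log_2n\rceil$.
A total subsidy of $3200(n-1)$ suffices if every agent $i$ satisfies at least one of the following.
\begin{enumerate}[label=(\alph*)]
\item The valuation $v_i$ is subadditive and $v_i(M)\ge T$.
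\item For some $\delta>0$, there are at least $T/\delta$ goods, each of which adds at least $\delta$ to her value for every bundle that does not contain it.
\end{enumerate}
\end{corollary}

\begin{proof}
Take any partition into $n$ bundles.
Under (a), her values for the bundles sum to at least $T$.
Under (b), some bundle contains at least $T/(\delta n)$ of the specified goods.
In both cases $\mu_i\ge T/n$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}

We have shown that the worst-case subsidy for monotone valuations is $\Theta(n)$ for every number of agents, provided that all minimax shares are at least $1000\,n\lceil\log_2n\rceil$.
Three questions remain.
The first is whether the assumption can be dropped.
Our remainder must hold $O(n\log n)$ waiting goods, and with small shares these would have to be spread over several agents.
The second is whether large shares allow a constant subsidy for each agent; in our solution, the holder of the remainder may receive $\Theta(n)$.
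The third is whether the linear bound can be achieved in polynomial time, or by an orientation when each good must go to an agent who values it.

\begin{thebibliography}{99}

\bibitem{AAK18} A.~Akopyan, S.~Avvakumov, and R.~Karasev. Convex fair partitions into an arbitrary number of pieces. arXiv:1804.03057, 2018.

\bibitem{AK21} S.~Avvakumov and R.~Karasev. Envy-free division using mapping degree. \emph{Mathematika}, 67(1):36--53, 2021.

\bibitem{BKNS22} S.~Barman, A.~Krishna, Y.~Narahari, and S.~Sadhukhan. Achieving envy-freeness with limited subsidies under dichotomous valuations. In \emph{IJCAI}, pages 60--66, 2022.

\bibitem{BDNSV20} J.~Brustle, J.~Dippel, V.~V.~Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{EC}, pages 23--39, 2020.

\bibitem{DGS86} G.~Demange, D.~Gale, and M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94(4):863--872, 1986.

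\bibitem{DF25} M.~Dupr\'e la Tour and K.~Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802, 2025.

\bibitem{DMS27} M.~Dupr\'e la Tour, S.~Mackenzie, and M.~Suzuki. Logarithmic subsidies suffice for envy-freeness with monotone valuations. arXiv:2612.40813.

\bibitem{DS26} M.~Dupr\'e la Tour and M.~Suzuki. Subquadratic subsidies for nonnegative or nonpositive valuations. arXiv:2609.08272, 2026.

\bibitem{FH88} E.~Fadell and S.~Husseini. An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems. \emph{Ergodic Theory and Dynamical Systems}, 8*:73--85, 1988.

\bibitem{Foley} D.~Foley. Resource allocation and the public sector. \emph{Yale Economic Essays}, 7:45--98, 1967.

\bibitem{Gale84} D.~Gale. Equilibrium in a discrete exchange economy with money. \emph{International Journal of Game Theory}, 13:61--64, 1984.

\bibitem{Goko24} H.~Goko, A.~Igarashi, Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, Y.~Yokoi, and M.~Yokoo. A fair and truthful mechanism with limited subsidy. \emph{Games and Economic Behavior}, 144:49--70, 2024.

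\bibitem{HS19} D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{SAGT}, pages 374--389, 2019.

\bibitem{JPZ21} D.~Joji\'c, G.~Panina, and R.~\v{Z}ivaljevi\'c. Splitting necklaces, with constraints. \emph{SIAM Journal on Discrete Mathematics}, 35(2):1268--1286, 2021.

\bibitem{KMSTY24} Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, and M.~Yokoo. Towards optimal subsidy bounds for envy-freeable allocations. In \emph{AAAI}, pages 9824--9831, 2024.

\bibitem{LSSX25} B.~Li, A.~Sun, M.~Suzuki, and S.~Xing. On the subsidy of envy-free orientations in graphs. arXiv:2502.13671, 2025.

\bibitem{LLSW24} S.~Liu, X.~Lu, M.~Suzuki, and T.~Walsh. Mixed fair division: A survey. \emph{Journal of Artificial Intelligence Research}, 80:1373--1406, 2024.

\bibitem{LMS26} X.~Lu, S.~Mackenzie, and M.~Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089, 2026.

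\bibitem{NSV21} V.~V.~Narayan, M.~Suzuki, and A.~Vetta. Two birds with one stone: Fairness and welfare via transfers. In \emph{SAGT}, 2021.

\bibitem{TTY22} M.~Tsukamoto, M.~Tsutaya, and M.~Yoshinaga. $G$-index, topological dynamics and the marker property. \emph{Israel Journal of Mathematics}, 251, 2022.

\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:bu}}

\begin{proof}
We use the Euler class argument of cohomological index theory \cite{FH88}.
Let $\Gamma=\Z_q$, and let $H^*_\Gamma$ denote Borel equivariant cohomology with coefficients in $\mathbb F_q$.
Put $d=\dim V$.

As $q$ is odd and $V$ has no nonzero fixed vector, $V$ is a sum of nontrivial one-dimensional complex representations.
Its Euler class $e\in H^d(B\Gamma)$ is a product of nonzero multiples of the degree-two polynomial generator of $H^*(B\Gamma)$, so $e\ne0$.
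Since $X$ is $(L-1)$-connected, the Serre spectral sequence of $X\to E\Gamma\times_\Gamma X\to B\Gamma$ shows that $H^j(B\Gamma)\to H^j_\Gamma(X)$ is injective for $j\le L$.
Hence the image $e_X\in H^d_\Gamma(X)$ of $e$ is nonzero.

Extend $\Phi$ and $\Psi$ to $E=X\times\R^k$ by composing with the nearest-point retraction $\R^k\to Y$.
Put $\Theta(x,y)=y-\Psi(x,y)$, and note that $\Theta$ has no zero on $E_0=X\times(\R^k\setminus Y)$.
Suppose that the lemma fails.
Then the invariant open sets $U=\{\Phi\ne0\}$ and $U'=\{\Theta\ne0\}$ cover $E$.
Pulling back the Thom classes of $V$ and $\R^k$ along $\Phi$ and $\Theta$ gives classes
\[
\beta\in H_\Gamma^d(E,U),\qquad\beta'\in H_\Gamma^k(E,U').
\]
Their product lies in $H_\Gamma^{d+k}(E,U\cup U')=0$.

We restrict this product to the pair $(E,E_0)$.
The image of $\beta$ in $H^d_\Gamma(E)\cong H^d_\Gamma(X)$ is $e_X$.
Fix $y_0\in Y$.
By convexity of $Y$, the invariant homotopy $y-(1-s)\Psi(x,y)-sy_0$, $s\in[0,1]$, has no zero on $E_0$.
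So the image of $\beta'$ in $H^k_\Gamma(E,E_0)$ is the pullback of a generator $\iota$ of $H^k(\R^k,\R^k\setminus Y)$.
The restricted product is therefore $e_X\times\iota$, which is nonzero by the K\"unneth formula.
This is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}

\begin{proof}
Let $\sinc x=\sin(\pi x)/(\pi x)$, and define the Jackson-type kernel
\[
K(x)=\gamma\,\sinc^4\!\Big(\frac x4\Big)\,\sinc^{2r}\!\Big(\frac x{4r}\Big),
\]
where $\gamma>0$ is chosen so that $\int K=1$.
We have $\sinc y\ge1-\pi^2y^2/6$.
So on $[-1,1]$, the product of the two powers is at least $(1-\pi^2/96)^4(1-\pi^2/48)>1/2$, and hence $\gamma\le1$.
From $|\sinc y|\le\min\{1,1/(\pi|y|)\}$ we obtain
\begin{equation}\label{eq:decay}
K(x)\le\min\{1,\,3x^{-4}\}\ \text{ for all }x,\qquad K(x)\le9^{-r}\cdot3x^{-4}\ \text{ for }|x|\ge4r .
\end{equation}

The Fourier transform of $\sinc(bx)$ is supported on $[-b/2,b/2]$.
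Thus $\widehat K$ is continuous, satisfies $\widehat K(0)=1$, and vanishes outside $[-3/4,3/4]$.
Poisson summation gives
\[
\sum_{j\in\Z}K(j+x)=\sum_{l\in\Z}\widehat K(l)\,e^{2\pi\mathrm ilx}=1,\qquad
\sum_{k\in\Z}K(k/h)\,e^{2\pi\mathrm ik\omega}=h\sum_{l\in\Z}\widehat K\big(h(l-\omega)\big).
\]
This proves the first identity in (K1), and also (K3).

Fix $x\in[0,1)$.
For each integer $k\ge0$, at most two of the points $j+x$ have absolute value in $[k,k+1)$.
Using $|j|\le1+|j+x|$ and \eqref{eq:decay},
\[
\sum_{j\in\Z}|j|\,K(j+x)\le1+2\Big(1+2+\sum_{k\ge2}\frac3{k^3}\Big)\le9,
\]
which completes (K1).
In the same way,
\[
\sum_{j:\,|j+x|>4r}K(j+x)\le9^{-r}\cdot2\sum_{k\ge4}\frac3{k^4}\le\frac{9^{-r}}{20},
\]
which is (K2).
\end{proof}

\end{document}
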